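# Optimal bandwidth reservation from session signals for Poisson bursts with heavy-tailed on–off sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sessions arrive at Poisson times and alternate between on and off while they last. The session, on and off durations have power tails with indices in $(1,2)$. Their work enters a buffer whose server knows when sessions start and end, but sees neither the on–off activity nor the backlog. The only constraint on the server is that its mean rate exceed the load by at most $\delta$. We show that a fixed rate per session below the peak rate, as in random centering, leaves a power-law backlog. A rate depending on the age of the session gives an exponential tail for every $\delta>0$. The best overflow exponent is found exactly, and knowledge of future sessions does not improve it. As $\delta\to0$, the least mean backlog has order $1/\delta$ if and only if the session index and the smaller on–off index sum to more than three. We find the constant in that case and the exact order otherwise. With many sessions and square-root spare capacity, random centering with peak rate for very old sessions asymptotically minimizes the mean backlog.

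**Keywords:** Teletraffic, on–off process, heavy tails, random centering, effective bandwidth, heavy traffic.

## 1 Introduction

The on–off model and the infinite source Poisson model are the usual explanations of long-range dependence in packet traffic. Their scaling limits are well understood [Taqqu, Willinger and Sherman (1997); Mikosch et al. (2002); Dombry and Kaj (2011); Leipus, Pilipauskaitė and Surgailis (2023)]. So is their effect on a link of fixed capacity: when a few long bursts can overload the link, the backlog has a power-law tail [Zwart, Borst and Mandjes (2004); Borst and Zwart (2005)].

Rolls (2010) placed an on–off source inside each Poisson session and centered the work by its conditional mean given the sessions. This "random centering" reduces the dependence. Let $\alpha_0$ be the tail index of the sessions and $\alpha$ the smaller of the on and off indices. His iterated limit is fractional Brownian motion with Hurst parameter $(4-\alpha_0-\alpha)/2$ if $\alpha_0+\alpha<3$, and Brownian motion if $\alpha_0+\alpha>3$. He ended by asking whether a network element that is told when sessions start and end could turn this into better queueing behavior.

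Several related ideas have a long history. Grossglauser, Keshav and Tse (1997) proposed renegotiating a reserved rate to follow the slow time scale of a source. Duffield and Whitt (2000) used elapsed holding times to predict long-tailed demand. Shaikh, Rexford and Shin (1999) proposed separate treatment of long-lived flows. For light-tailed input and a fixed link, overflow exponents are given by effective bandwidths [Glynn and Whitt (1994); Kelly (1996)]. We know of no earlier determination of the best queueing performance obtainable from session signals.

This paper solves that problem for Rolls's model, with power tails of indices in $(1,2)$ and a constraint on the mean service rate only. The lower bounds apply to every reservation based on the sessions, including those that know the whole future of the session process. The matching upper bounds use only the ages of the sessions now in progress.

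The answer differs from what the Gaussian limit suggests. Random centering leaves a power-law tail even in the Brownian case. The same signals, used differently, give an exponential tail at an arbitrarily small cost in bandwidth. The optimal exponent is given by an effective bandwidth in which the logarithm is taken before averaging over session lengths, as in conditional or "quenched" large deviations [Comets (1989)]. The line $\alpha_0+\alpha=3$ reappears for the mean backlog, where it separates the parameters for which the classical $1/\delta$ law is attainable from those for which it is not. Below this line the optimal order is not a function of the Hurst parameter.

Section 2 fixes notation and recalls three inequalities, and Section 3 defines reservations. Section 4 treats a fixed arrival rate. Section 5 lets the arrival rate grow and identifies the optimum in terms of Rolls's Gaussian process. Section 6 concludes.

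## 2 Background

Let $\{W(t),t\ge0\}$ be a stationary alternating renewal process, equal to 1 when on and 0 when off. The on and off durations are positive and independent, with distributions $F_1,F_2$ and means $\mu_1,\mu_2$. We assume
$$\bar F_j(x)\asymp x^{-\alpha_j}\quad(x\to\infty),\qquad 1<\alpha_j<2,\quad j=1,2 .$$
Here $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the model and on auxiliary parameters that have been fixed, but never on the reservation.

Put $\alpha=\min(\alpha_1,\alpha_2)$ and $\mu=\mu_1/(\mu_1+\mu_2)$. Let $r$ be the autocovariance of $W$, and recall that $W$ is reversible in time. Define
$$X_v=\int_0^vW(a)\,da,\qquad Y_v=X_v-\mu v,\qquad \Lambda_v(\theta)=\log \mathbb E e^{\theta X_v}.$$

The following known results will be used.

**(K)** If a random walk or Lévy process starts at 0 and has mean $-d<0$ and variance $s^2$ per unit time, its supremum has mean at most $s^2/(2d)$ [Kingman (1962)].

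**(N)** Let $d_1$ be the $L^1$ Wasserstein distance. For finitely many independent centered variables $\xi_i$ with total variance $s^2>0$,
$$d_1\Big(\sum\xi_i,\mathrm N(0,s^2)\Big)\le s^{-2}\sum \mathbb E|\xi_i|^3$$
[Tyurin (2009), Theorem 4; Goldstein (2010)]. In particular, the distance is at most $L$ if all $|\xi_i|\le L$.

**(R)** For independent centered variables and $p\ge2$,
$$\mathbb E\Big|\sum\xi_i\Big|^p\lesssim\Big(\sum \mathbb E\xi_i^2\Big)^{p/2}+\sum \mathbb E|\xi_i|^p$$
[Rosenthal (1970)]. The same holds for centered Poisson sums, with the sums on the right replaced by integrals against the intensity.

## 3 The model description

Sessions start at the points $T_i$ of a rate $\lambda$ Poisson process on $\mathbb R$. Their lengths $V_i$ are i.i.d. copies of a positive variable $V$ with distribution $H$ and mean $\mu_V$, where
$$\bar H(x)\sim \ell x^{-\alpha_0},\qquad \ell>0,\quad 1<\alpha_0<2 .$$
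Write $\bar H_I(x)=\int_x^\infty\bar H(z)\,dz$ and
$$\beta=\alpha_0+\alpha-1 .$$
Thus $\beta>\alpha_0$, and Rolls's Brownian case is $\beta>2$.

At age $a\in[0,V_i)$, session $i$ sends work at rate $W_i(a)$. The $W_i$ are independent copies of $W$, independent of the session process $\Pi=\{(T_i,V_i)\}$. In expressions such as $Y_V$, the variable $V$ is independent of $W$. Let $A(s,t]$ be the work arriving in $(s,t]$, and let $B(s,t]$ be the integral over $(s,t]$ of the number of live sessions. The mean load is $m=\lambda\mu_V\mu$.

A **reservation with spare rate $\delta$** is a nonnegative random measure $S$ on $\mathbb R$ such that the pair $(\Pi,S)$ is stationary and independent of $\{W_i\}$, and
$$\mathbb ES(0,1]\le m+\delta .$$
It may be randomized and may depend on the whole past and future of $\Pi$. Its stationary backlog is
$$Q=\sup_{t\ge0}\big(A(-t,0]-S(-t,0]\big).$$

An **age rule** $(\rho,\varepsilon)$, with $\rho:[0,\infty)\to[0,1]$ measurable and $\varepsilon\ge0$, is the reservation whose rate at time $t$ is
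$$\varepsilon+\sum_i\rho(t-T_i)\mathbf 1_{[T_i,T_i+V_i)}(t).$$
It needs only announcements of starts and ends as they occur. Its mean rate is $\varepsilon+\lambda\int_0^\infty\rho(a)\bar H(a)\,da$. A fixed link has $\rho\equiv0$, and random centering has $\rho\equiv\mu$. The rule $\rho\equiv1$ gives $Q=0$ and needs spare rate $\lambda\mu_V(1-\mu)$, so only smaller values of $\delta$ are of interest.

Let $J(\delta)$ be the infimum of $\mathbb EQ$ over all reservations with spare rate $\delta$. Let $J_{\rm age}(\delta)\ge J(\delta)$ be the infimum over age rules with spare rate $\delta$.

## 4 Main results

The assumptions of Sections 2 and 3 hold throughout, and in this section $\lambda$ is fixed. We first record that random centering does not remove heavy tails.

**Proposition 4.1.** *Consider an age rule with spare rate $\delta>0$ and constant $\rho\equiv\rho_0<1$. For every integer $k>\delta/(1-\rho_0)$,*
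$$P(Q>x)\gtrsim x^{-k(\alpha_0+\alpha_1-2)}\qquad\text{as }x\to\infty .$$
*In particular, $\mathbb EQ=\infty$ if $\delta<1-\rho_0$ and $\alpha_0+\alpha_1\le3$.*

The classical effective bandwidth $\lambda(\mathbb Ee^{\theta X_V}-1)/\theta$ is infinite for every $\theta>0$. We replace it by $\psi(\theta)/\theta$, where
$$\psi(\theta)=\lambda\int_0^\infty\Lambda_v(\theta)\,H(dv).$$
Since $0\le X_v\le v$, the function $\psi$ is finite and differentiable. It is strictly convex, with $\psi(0)=0$ and $\psi'(0)=m$. Since $P(X_v=v)>0$, the ratio $\psi(\theta)/\theta$ increases from $m$ to $\lambda\mu_V$. Hence for $0<\delta<\lambda\mu_V(1-\mu)$ there is a unique $\theta^*=\theta^*(\delta)>0$ with
$$\psi(\theta^*)=(m+\delta)\,\theta^*. \tag{4.1}$$

**Theorem 4.1.** *Let $0<\delta<\lambda\mu_V(1-\mu)$. Every reservation with spare rate $\delta$ satisfies*
$$\liminf_{x\to\infty}x^{-1}\log P(Q>x)\ge-\theta^* .$$
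*The age rule with $\varepsilon=0$ and*
$$\rho^*(a)=\frac{\mathbb E[W(a)e^{\theta^*X_a}]}{\mathbb E[e^{\theta^*X_a}]} \tag{4.2}$$
*has mean rate $m+\delta$ and satisfies $\lim_{x\to\infty} x^{-1}\log P(Q>x)=-\theta^*$.*

**Theorem 4.2.** *Define $K_\delta$ by $\lambda(1-\mu)\bar H_I(K_\delta)=\delta$. As $\delta\to0$,*
$$\theta^*(\delta)\sim\frac{\alpha_1-1}{1-\mu}\,\frac{\log K_\delta}{K_\delta}\asymp\delta^{1/(\alpha_0-1)}\log(1/\delta).$$

A Brownian approximation would give an exponent proportional to $\delta$. Since $\alpha_0<2$, no reservation achieves this as $\delta\to0$, even in Rolls's Brownian case. For the mean backlog, however, that approximation is correct.

**Theorem 4.3.** *As $\delta\to0$, the following hold.*

(i) *If $\alpha_0+\alpha>3$, then $c=\frac12\mathbb EY_V^2$ is finite and*
$$J(\delta)\sim J_{\rm age}(\delta)\sim\lambda c/\delta .$$

(ii) *If $\alpha_0+\alpha=3$, then $J(\delta)\asymp J_{\rm age}(\delta)\asymp\delta^{-1}\log(1/\delta)$.*

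(iii) *If $\alpha_0+\alpha<3$, then $J(\delta)\asymp J_{\rm age}(\delta)\asymp\delta^{-\gamma}$, where*
$$\gamma=\max\Big\{\frac{2-\alpha_1}{\alpha_0-1},\ \frac1{\alpha_0+\alpha-2}\Big\}>1 .$$

Under Rolls's regularity assumption on $r$, Fubini's theorem gives $c=\int_0^\infty r(u)\bar H_I(u)\,du$, the constant in his Brownian limit. In (iii) the first term is the larger one whenever $\alpha_1\le\alpha_2$.

For example, Rolls's simulations use $\alpha_1=\alpha_2=1.4$. With $\alpha_0=1.2$ the optimal mean backlog has order $\delta^{-3}$, while random centering gives an infinite mean for small $\delta$. With $\alpha_0=1.8$ the optimal order is $\delta^{-1}$.

The proofs take four steps. Section 4.1 bounds the fluctuations of one source, and Section 4.2 treats overflow probabilities. Sections 4.3 and 4.4 bound the mean backlog from below and above.

### 4.1 Estimates for one source

Let $M_v(\eta)=\max_{0\le t\le v}(Y_t-\eta t)$. Put
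$$w_v(\eta)=\min\{v^{1/\alpha_2},\eta^{-1/(\alpha_2-1)}\},\qquad w_v(0)=v^{1/\alpha_2}.$$

**Lemma 4.1.** *Fix $p\ge2$. Uniformly in $v,z>0$ and $0\le\eta\le1$:*

(a) *$P(X_v=v)\asymp(1+v)^{1-\alpha_1}$ and $P(X_v=0)\asymp(1+v)^{1-\alpha_2}$;*

(b) *$P(\max_{t\le v}|Y_t|>z)\lesssim vz^{-\alpha}$;*

(c) *$\mathbb EM_v(\eta)^p\lesssim v^{p+1-\alpha_1}+w_v(\eta)^p$;*

(d) *$\mathbb EM_v(\eta)\lesssim v^{2-\alpha_1}/\eta+w_v(\eta)$ if $\eta>0$.*

*Proof.* Part (a) follows from $P(X_v=v)=(\mu_1+\mu_2)^{-1}\int_v^\infty\bar F_1$ and its analogue for off periods. Since $|Y_t|\le t$, the other parts are trivial for $v<1$. Let $v\ge1$.

Let $U_0$ be the first, possibly residual, on period, so that $P(U_0>z)\lesssim z^{1-\alpha_1}$. Let $O_1,U_1,O_2,U_2,\dots$ be the off and on periods that follow it. For a suitable constant $C_0$ and $n=\lceil C_0v\rceil$,
$$P(O_1+\dots+O_n\le v)\le e^v(\mathbb Ee^{-O_1})^n\le e^{-v}.$$
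Outside this exceptional event,
$$M_v(\eta)\le U_0\wedge v+\max_{0\le j\le n}\sum_{k=1}^j\big[(1-\mu)(U_k\wedge v)-(\mu+\eta)O_k\big]. \tag{4.3}$$
Since $M_v(\eta)\le v$, the exceptional event contributes $O(1)$ to each moment.

For (b) we may assume $1\le z\le v$. With $\eta=0$, the summands in (4.3) are at most $(1-\mu)U_k-\mu O_k$. These variables are centered, and both their tails are $O(z^{-\alpha})$. Split them according to whether their absolute value exceeds $z$, and center each part. Kolmogorov's inequality for the bounded parts and Markov's inequality for the others show that their maximal partial sum exceeds $z/2$ with probability $O(nz^{-\alpha})$. Also
$$P(U_0>z/2)+e^{-v}\lesssim z^{1-\alpha}\le vz^{-\alpha}.$$
This bounds the tail of $\max Y_t$. Exchanging on and off gives the same bound for $\max(-Y_t)$.

For (c) and (d), use $(1-\mu)\mu_1=\mu\mu_2$ to bound the $k$th summand in (4.3) by $\xi_k+\zeta_k-\eta\mu_2$, where
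$$\xi_k=(1-\mu)\big(U_k\wedge v-\mathbb E(U_k\wedge v)\big),\qquad \zeta_k=(\mu+\eta)(\mu_2-O_k).$$
Let $M'$ and $M''$ be the maxima, over $0\le j\le n$, of the partial sums of $\xi_k-\eta\mu_2/2$ and $\zeta_k-\eta\mu_2/2$. The right side of (4.3) is at most $U_0\wedge v+M'+M''$.

We have $\mathbb E(U_0\wedge v)^q\lesssim v^{q+1-\alpha_1}$ for $q\ge1$, and $\mathbb E|\xi_k|^q\lesssim v^{q-\alpha_1}$ for $q\ge2$. Doob's inequality and (R) give
$$\mathbb E(M')^p\lesssim v^{(3-\alpha_1)p/2}+v^{p+1-\alpha_1}\lesssim v^{p+1-\alpha_1}.$$
By (K), $\mathbb EM'\lesssim v^{2-\alpha_1}/\eta$.

Finally, for $s\ge0$,
$$\log \mathbb Ee^{s(\mu_2-O_1)}\le \mathbb E(e^{-sO_1}-1+sO_1)\lesssim s^{\alpha_2}.$$
The exponential maximal inequality therefore gives
$$P(M''>z)\le\exp\{-\theta z+n(C\theta^{\alpha_2}-\theta\eta\mu_2/2)^+\},\qquad\theta>0 .$$
Take $\theta=v^{-1/\alpha_2}$, or a small multiple of $\eta^{1/(\alpha_2-1)}$. It follows that $\mathbb E(M'')^q\lesssim w_v(\eta)^q$ for each $q\ge1$. ∎

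Three consequences will be used. Integrating (b) gives, for $y>0$,
$$\mathbb E\big(\max_{t\le v}|Y_t|-y\big)^+\lesssim vy^{1-\alpha}\mathbf 1_{\{v>y\}},\qquad \mathbb E(Y_v^2\wedge y^2)\lesssim v(v\wedge y)^{2-\alpha}. \tag{4.4}$$
Taking $y=v$, and using (a) for the lower bound,
$$\mathbb EY_v^2\lesssim v^{3-\alpha}\quad(v>0),\qquad \mathbb EY_v^2\gtrsim v^{3-\alpha}\quad(v\ge1). \tag{4.5}$$
If $p\ge2$ is so large that $p/\alpha_2\le p+1-\alpha_1$, then (c) gives
$$\mathbb E(Y_v^+)^p\lesssim v^{p+1-\alpha_1}\qquad(v\ge1). \tag{4.6}$$

### 4.2 Overflow probabilities

*Proof of Proposition 4.1.* We use the usual long-burst argument. The number of sessions that are alive and on throughout $(-t,0]$ is Poisson with mean
$$\lambda\bar H_I(t)P(X_t=t)\asymp t^{2-\alpha_0-\alpha_1}.$$
Each contributes $(1-\rho_0)t$ to $(A-S)(-t,0]$. The remaining part $R_t$ of $(A-S)(-t,0]$ is independent of their number, and equals $(A-S)(-t,0]$ with probability tending to one.

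By the law of large numbers, $P(R_t\ge-(\delta+\nu)t)\to1$ for each $\nu>0$. Hence $Q\ge(k(1-\rho_0)-\delta-\nu)t$ with probability $\gtrsim t^{k(2-\alpha_0-\alpha_1)}$. Take $\nu$ small. ∎

*Proof of Theorem 4.1. Lower bound.* Put $\bar m=m+\delta$ and fix $\theta>\theta^*$. Then
$$\theta\psi'(\theta)\ge\psi(\theta)>\theta\bar m .$$
Let $\Sigma_t$ be the total work of the sessions contained in $(-t,0]$, and let $\Psi_t$ be the sum of $\Lambda_{V_i}(\theta)$ over those sessions. Define
$$d\tilde P=e^{\theta\Sigma_t-\Psi_t}\,dP .$$
The density has conditional mean one given $(\Pi,S)$. Thus the law of $(\Pi,S)$ is unchanged, and Markov's inequality gives, for $\nu>0$,
$$\tilde P\big(S(-t,0]\le(\bar m+\nu)t\big)\ge\nu/(\bar m+\nu).$$

Under $\tilde P$ the works of these sessions are conditionally independent, are bounded by $V_i$, and have conditional means $\Lambda'_{V_i}(\theta)$. A session that starts in the window without being contained in it is alive at 0, and the sessions alive at 0 have finite total length. So the law of large numbers for compound Poisson sums gives
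$$\Sigma_t/t\to\psi'(\theta),\qquad \Psi_t/t\to\psi(\theta)\qquad\text{in $\tilde P$-probability.}$$
For large $t$, the event
$$S(-t,0]\le(\bar m+\nu)t,\qquad|\Sigma_t/t-\psi'(\theta)|<\nu,\qquad|\Psi_t/t-\psi(\theta)|<\nu$$
therefore has $\tilde P$-probability bounded away from zero. Changing the measure back,
$$P\big(Q>(\psi'(\theta)-\bar m-2\nu)t\big)\gtrsim\exp\{-t(\theta\psi'(\theta)-\psi(\theta)+(\theta+1)\nu)\}.$$
Let $t\to\infty$ and then $\nu\to0$. We obtain
$$\liminf_{x\to\infty}\frac{\log P(Q>x)}x\ge-\frac{\theta\psi'(\theta)-\psi(\theta)}{\psi'(\theta)-\bar m}\ge-\theta .$$
Now let $\theta\downarrow\theta^*$.

*Attainment.* By (4.2), $\int_0^v\rho^*=\Lambda_v(\theta^*)/\theta^*$. The mean rate is therefore $\psi(\theta^*)/\theta^*=m+\delta$.

Sessions that straddle an end of the window need a separate estimate. Put $g(v)=\theta^*v-\Lambda_v(\theta^*)$, so that $e^{-g(v)}=\mathbb Ee^{-\theta^*(v-X_v)}$. Then
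$$P(X_v=v)\le e^{-g(v)}\le P\big(Y_v>(1-\mu)v/2\big)+e^{-\theta^*(1-\mu)v/2}.$$
Lemma 4.1(a) and (4.6) give $g(v)=(\alpha_1-1)\log(1+v)+O(1)$. For $0\le a\le b$ we have $1+b\le(1+a)(1+b-a)$. Stationarity of $W$ now yields
$$\mathbb E\exp\Big\{\theta^*\int_a^b(W-\rho^*)\Big\}=e^{g(b)-g(a)-g(b-a)}\le C . \tag{4.7}$$

Fix $0<\theta<\theta^*$. By Jensen's inequality, the expectation in (4.7) remains bounded when the factor $\theta^*$ is replaced by $\theta$. For $a=0$ the expectation in (4.7) equals one, so strict Jensen gives
$$f(v):=\mathbb E\exp\Big\{\theta\int_0^v(W-\rho^*)\Big\}<1\qquad(v>0).$$
The sessions alive at $-t$ or at 0 have total intensity at most $2\lambda\mu_V$. By the exponential formula for Poisson sums, there is $\kappa>0$ with
$$\log \mathbb Ee^{\theta(A-S)(-t,0]}\le C-\lambda \mathbb E\big[(t-V)^+(1-f(V))\big]\le C'-\kappa t .$$

For $0<\theta'<\theta$,
$$e^{\theta'Q}\le\sum_{n\ge0}e^{\theta'(A-S)(-n,0]}\,e^{\theta'A(-n-1,-n]}.$$
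The work in a unit interval is bounded by a Poisson variable, so it has all exponential moments. Hölder's inequality now gives $\mathbb Ee^{\theta'Q}<\infty$. Since $\theta'$ can be arbitrarily close to $\theta^*$, the proof is complete. ∎

*Proof of Theorem 4.2.* For small $\theta>0$ put
$$k=k(\theta)=\frac{(\alpha_1-1)\log(1/\theta)}{(1-\mu)\theta},\qquad\bar\Lambda_v=\log \mathbb Ee^{\theta Y_v}\ge0 .$$
Then $\psi(\theta)-m\theta=\lambda \mathbb E\bar\Lambda_V$. We claim that
$$\mathbb E\bar\Lambda_V\sim\theta(1-\mu)\bar H_I(k)\qquad\text{as }\theta\to0. \tag{4.8}$$
Fix $\nu\in(0,1)$.

For the lower bound, Lemma 4.1(a) gives
$$\bar\Lambda_v\ge\theta(1-\mu)v-(\alpha_1-1)\log v-C\qquad(v\ge1).$$
Now $\log v\le\log k+v/k$, while $(\alpha_1-1)\log k\sim\theta(1-\mu)k$ and $1/k=o(\theta)$. So for small $\theta$ and all $v$,
$$\bar\Lambda_v\ge\theta(1-\mu)\big((1-\nu)v-(1+\nu)k\big)^+ .$$
Take expectations and use the regular variation of $\bar H_I$. Letting $\nu\to0$ gives the lower half of (4.8).

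For the upper bound put $k'=(1-\nu)k$. Then
$$\bar\Lambda_v\le\bar\Lambda_{v\wedge k'}+\theta(1-\mu)(v-k')^+ ,$$
so it suffices to show that $\mathbb E\bar\Lambda_{V\wedge k'}$ is negligible. Take $p$ as in (4.6) and use
$$e^u\le1+u+u^2+u^pe^u\mathbf 1_{\{u>1\}} .$$
For $v\le k'$ we have $e^{\theta Y_v}\le\theta^{-(1-\nu)(\alpha_1-1)}$, and $\theta Y_v>1$ requires $v>1/\theta$. By (4.5), (4.6) and $k=\theta^{-1+o(1)}$,
$$\begin{aligned}\mathbb E\bar\Lambda_{V\wedge k'}&\lesssim\theta^2\,\mathbb E(V\wedge k)^{3-\alpha}+\bar H(1/\theta)\,\theta^{\,p-(1-\nu)(\alpha_1-1)}k^{p+1-\alpha_1}\\&\le\theta^{\min(2,\beta)+o(1)}+\theta^{\alpha_0+\nu(\alpha_1-1)+o(1)}.\end{aligned}$$
Both exponents exceed $\alpha_0$, whereas $\theta\bar H_I(k)=\theta^{\alpha_0+o(1)}$. Letting $\nu\to0$ proves (4.8).

As $\delta\to0$ we have $\theta^*\to0$. By (4.1) and (4.8), $\bar H_I(k(\theta^*))\sim\bar H_I(K_\delta)$. Hence $k(\theta^*)\sim K_\delta$ and $\log(1/\theta^*)\sim\log K_\delta$, which gives the result. ∎

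### 4.3 Lower bounds for the mean backlog

Fix a reservation with spare rate $\delta$, and let $\mathcal G=\sigma(\Pi,S)$. The service in excess of random centering is
$$D(t)=S(-t,0]-\mu B(-t,0].$$
It is $\mathcal G$-measurable, and $\mathbb ED(t)\le\delta t$.

Select any set of sessions in a $\mathcal G$-measurable way. Let $\Xi(t)$ be their centered work in $(-t,0]$, that is, the sum of their integrals of $W_i-\mu$ over that window. Given $\mathcal G$ and the activity of the selected sessions, the centered work of the others has mean zero. Jensen's inequality therefore gives, for $0=t_0<\dots<t_n$,
$$\mathbb E[Q\mid\mathcal G]\ge \mathbb E\Big[\max_{0\le k\le n}\big(\Xi(t_k)-D(t_k)\big)\,\Big|\,\mathcal G\Big]. \tag{4.9}$$
We apply this first to many short sessions and then to one long session.

**Lemma 4.2.** *Let $\sigma_L^2=\lambda \mathbb E[Y_V^2;V\le L]$. For each $\nu\in(0,1)$ there is $C_\nu$ such that, for all $0<\delta\le1$ and $L\ge1$,*
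$$J(\delta)\ge(1-\nu)\frac{\sigma_L^2}{2\delta}-C_\nu L .$$

*Proof.* For standard Brownian motion $\mathsf B$ we have $\mathbb E\sup_t(\mathsf B_t-t)=1/2$. Choose $s>0$ and $n$, depending only on $\nu$, with
$$\mathbb E\max_{0\le k\le n}(\mathsf B_{ks}-ks)\ge(1-\nu)/2 .$$
Put $h=s\sigma_L^2/\delta^2$. If $h\le L$, then $\sigma_L^2/\delta\le L/s$ and the claim is trivial. Assume $h>L$ and take $t_k=kh$.

For $1\le k\le n$, select the sessions of length at most $L$ that start in $(-kh,-(k-1)h-L]$. They are contained in $(-kh,-(k-1)h]$. Let $\Xi_k$ be their total centered work and $s_k^2$ its conditional variance given $\mathcal G$. Given $\mathcal G$, the $\Xi_k$ are independent. By (N), the conditional law of $\Xi_k$ is within $d_1$-distance $L$ of $\mathrm N(0,s_k^2)$.

The variable $s_k^2$ is a Poisson sum of terms in $[0,L^2]$. Its mean is $\sigma_L^2(h-L)$, and its variance is at most $L^2\sigma_L^2h$. Hence
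$$\mathbb E\big|s_k-\sigma_L\sqrt h\big|\le\frac{\mathbb E|s_k^2-\sigma_L^2h|}{\sigma_L\sqrt h}\le L+\frac{L\delta}{\sqrt s}.$$

The maximum in (4.9) is 1-Lipschitz in each $\Xi_k$. At an expected cost of at most $nL(2+s^{-1/2})$, we may therefore replace the $\Xi_k$ by i.i.d. $\mathrm N(0,\sigma_L^2h)$ variables that are *independent of $\mathcal G$*. Jensen's inequality then allows each $D(kh)$ to be replaced by its mean, which is at most $\delta kh$. Thus
$$\mathbb EQ\ge \mathbb E\max_{0\le k\le n}(\sigma_L\mathsf B_{kh}-\delta kh)-C_\nu L=\frac{\sigma_L^2}{\delta}\,\mathbb E\max_{0\le k\le n}(\mathsf B_{ks}-ks)-C_\nu L .\qquad∎$$

**Lemma 4.3.** *As $\delta\to0$, $J(\delta)\gtrsim\delta^{-(2-\alpha_1)/(\alpha_0-1)}$.*

*Proof.* Let $x=\kappa\delta^{-1/(\alpha_0-1)}$ and $T=x^{\alpha_0}$, so that $\delta T=\kappa^{\alpha_0-1}x$. Let $E$ be the event that $(-T,0]$ contains a session with length in $(x,2x]$. The mean number of such sessions tends to $\lambda\ell(1-2^{-\alpha_0})$. So $P(E)\ge p_0>0$ for small $\delta$, where $p_0$ does not depend on $\kappa$. Fix $\kappa>0$ with
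$$4\kappa^{\alpha_0-1}/(1-\mu)\le p_0/2 .$$

If $\mathbb EQ\ge\delta T$, then $\mathbb EQ\gtrsim x\ge x^{2-\alpha_1}$ and we are done. Suppose otherwise. Selecting no sessions in (4.9) gives $\mathbb ED(T)^-\le \mathbb EQ$, and hence $\mathbb ED(T)^+\le2\delta T$. By Markov's inequality, the $\mathcal G$-measurable event
$$E\cap\{D(T)\le(1-\mu)x/2\}$$
has probability at least $p_0/2$.

On this event select the earliest session of the kind described. Given $\mathcal G$, it is on for its whole life with probability at least $P(X_{2x}=2x)\gtrsim x^{1-\alpha_1}$. In that case $\Xi(T)-D(T)\ge(1-\mu)x/2$. Now (4.9) gives $\mathbb EQ\gtrsim x^{2-\alpha_1}$. ∎

### 4.4 A three-rate rule and the proof of Theorem 4.3

For large $y$ and $y<K<\infty$, put $\eta=y^{1-\alpha}$ and
$$\rho(a)=\begin{cases}\mu,&a\le y,\\ \mu+\eta,&y<a\le K,\\ 1,&a>K.\end{cases} \tag{4.10}$$
The peak rate after age $K$ limits the effect of a long on period. The middle rate absorbs the upward drift that a source shows between its long off periods.

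**Lemma 4.4.** *There are constants $C_1,C_2$ such that the following holds for all large $y$, all finite $K>y$, and all $\varepsilon_1,\varepsilon_2\ge2C_1y^{1-\beta}$. The age rule (4.10) with $\varepsilon=\varepsilon_1+2\varepsilon_2$ has mean rate at most*
$$m+\varepsilon+C_1(y^{1-\beta}+K^{1-\alpha_0}).$$
*With $u=\int_y^Ka^{2-\alpha_0-\alpha_1}\,da$, its backlog satisfies*
$$\mathbb EQ\le\frac{\lambda \mathbb E[Y_{V\wedge K}^2\wedge y^2]}{2(\varepsilon_1-C_1y^{1-\beta})}+C_2\Big(y+y^{\alpha-1}u+\frac{y^{2-\beta}+u}{\varepsilon_2}\Big). \tag{4.11}$$

*Proof.* The mean rate is at most $m+\varepsilon+\lambda\eta\bar H_I(y)+\lambda\bar H_I(K)$. This gives the first claim.

The net input of a session after age $K$ is nonpositive. For an upper bound on $Q$, we may therefore stop each session at age $L_i=V_i\wedge K$. For $T_i\le0$, let $b_i=L_i\wedge(-T_i)$ be the age it has reached by time 0, and put
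$$q_i=\max_{0\le a\le b_i}\int_a^{b_i}(W_i-\rho),\qquad Z_i=(q_i-y)^+ .$$
Its net input to any window $(-t,0]$ is at most $q_i$. Since $q_i\le b_i$, we have $Z_i=0$ unless $b_i>y$.

Replacing $\rho$ by $\mu+\eta$ changes the integral by at most $\eta y\le y$. Reversibility of $W$ thus gives the stochastic bounds, conditional on $\Pi$,
$$q_i\le_{\rm st}M_{b_i}(0),\qquad Z_i\le_{\rm st}M_{b_i}(\eta). \tag{4.12}$$
Since $\alpha\le\alpha_2$, for $v\ge1$ we also have
$$w_v(\eta)\le\min(v^{1/\alpha},y),\qquad\text{and hence}\qquad w_v(\eta)^2\le vy^{2-\alpha}. \tag{4.13}$$

*Sessions still running at time 0.* Their ages have intensity $\lambda\bar H(a)\,da$ on $(0,K)$. Let $Q_0$ be the sum of their $q_i$. By (4.12), (4.13) and Lemma 4.1(d),
$$\mathbb EQ_0\le\lambda\mu_Vy+\lambda\int_y^K\bar H(a)\,\mathbb EM_a(\eta)\,da\lesssim y+y^{\alpha-1}u .$$

*Sessions stopped by time 0.* Put $\tau_i=-T_i-L_i\ge0$. By the displacement theorem, the $\tau_i$ form a rate $\lambda$ Poisson process on $[0,\infty)$ with i.i.d. marks $(L_i,W_i)$. Define the clipped total
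$$N_i=\Big(\int_0^{L_i}(W_i-\mu)\wedge y\Big)\vee(-y).$$
The net input of session $i$ to $(-t,0]$ is at most
$$(N_i+Z_i)\mathbf 1_{\{\tau_i\le t\}}+2(L_i\wedge y)\mathbf 1_{\{\tau_i\le t<\tau_i+L_i\}} .$$
To check this, consider three cases.

- If $t<\tau_i$, the net input is zero.
- If $t\ge\tau_i+L_i$, the net input is at most $\int_0^{L_i}(W_i-\mu)$ and also at most $y+Z_i$. It is therefore at most $N_i+Z_i$.
- In between, use $q_i\le L_i\wedge y+Z_i$ and $|N_i|\le L_i\wedge y$.

It follows that $Q\le Q_0+Q_1+Q_2+Q_3$, where
$$Q_1=\sup_{t\ge0}\Big(\sum_{\tau_i\le t}N_i-\varepsilon_1t\Big),\qquad Q_2=\sup_{t\ge0}\Big(\sum_{\tau_i\le t}Z_i-\varepsilon_2t\Big),$$
$$Q_3=\sup_{t\ge0}\Big(2\sum_{\tau_i\le t<\tau_i+L_i}(L_i\wedge y)-\varepsilon_2t\Big).$$

*Bounds for $Q_1$ and $Q_2$.* Since $\mathbb EY_{V\wedge K}=0$, (4.4) and (4.12) give
$$|\mathbb EN_i|+\mathbb EZ_i\lesssim y^{1-\alpha}\,\mathbb E[V;V>y]\lesssim y^{1-\beta}.$$
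Choose $C_1$ so that $\lambda$ times the left side is at most $C_1y^{1-\beta}$. Then (K) bounds $\mathbb EQ_1$ by the first term of (4.11).

By (4.12), (4.13) and Lemma 4.1(c),
$$\mathbb EZ_i^2\lesssim \mathbb E\big[(V\wedge K)^{3-\alpha_1}+Vy^{2-\alpha};\,V>y\big]\lesssim y^{2-\beta}+u .$$
So (K) gives $\mathbb EQ_2\lesssim(y^{2-\beta}+u)/\varepsilon_2$.

*Bound for $Q_3$.* For $j\ge0$, let $R_j$ be the sum of $(L_i\wedge y)/y$ over those $i$ for which $[\tau_i,\tau_i+L_i)$ meets $[jy,(j+1)y)$. Then
$$Q_3\le2y\sup_{j\ge0}(R_j-\varepsilon_2j/2).$$
Put $\vartheta=\frac12(\alpha_0-1)\log y$ and $\omega=(V\wedge y)/y$. We have $(y+V)\omega\le2V$ and $\mathbb E[V\omega]\lesssim y^{1-\alpha_0}$. Using $e^z-1\le z+z^2e^z$ for $z\ge0$,
$$\log \mathbb Ee^{\vartheta R_j}\le\lambda \mathbb E\big[(y+V)(e^{\vartheta\omega}-1)\big]\lesssim\vartheta+\vartheta^2e^{\vartheta}y^{1-\alpha_0}\lesssim\vartheta .$$
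By Jensen's inequality,
$$\mathbb E\sup_j\Big(R_j-\frac{\varepsilon_2j}2\Big)\le\frac1\vartheta\log\sum_{j\ge0}e^{C\vartheta-\vartheta\varepsilon_2j/2}\le C+\frac1\vartheta\log\Big(1+\frac2{\vartheta\varepsilon_2}\Big).$$
The right side is bounded because $\varepsilon_2\ge2C_1y^{1-\beta}$. Thus $\mathbb EQ_3\lesssim y$, and (4.11) follows. ∎

*Proof of Theorem 4.3.*

*Case* (i): $\beta>2$. Here $3-\alpha<\alpha_0$, so $c<\infty$ by (4.5). In Lemma 4.2 let $\delta\to0$, then $L\to\infty$ and $\nu\to0$. This gives $\liminf\delta J(\delta)\ge\lambda c$.

For the upper bound fix $1/(\beta-1)<b<1$ and $0<\nu<1/3$. Take
$$y=\delta^{-b},\qquad K=\delta^{-2/(\alpha_0-1)},\qquad\varepsilon_1=(1-3\nu)\delta,\qquad\varepsilon_2=\nu\delta .$$
Then $y^{1-\beta}+K^{1-\alpha_0}=o(\delta)$. For small $\delta$, Lemma 4.4 applies and the rule has spare rate $\delta$.

Since $y=o(1/\delta)$ and $u\lesssim y^{2-\beta}\to0$, the second term of (4.11) is $o(1/\delta)$. By (4.5) and dominated convergence, $\mathbb EY_{V\wedge K}^2\to2c$. Hence $\limsup\delta J_{\rm age}(\delta)\le\lambda c/(1-3\nu)$. Let $\nu\to0$.

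*Cases* (ii) *and* (iii), *lower bounds.* By (4.5), for large $L$ we have $\sigma_L^2\gtrsim\log L$ if $\beta=2$, and $\sigma_L^2\gtrsim L^{2-\beta}$ if $\beta<2$. Apply Lemma 4.2 with $\nu=1/2$.

If $\beta=2$, the choice $L=1/\delta$ gives $J(\delta)\gtrsim\delta^{-1}\log(1/\delta)$. If $\beta<2$, the choice $L=\kappa\delta^{-1/(\beta-1)}$ gives
$$J(\delta)\ge(c_0\kappa^{1-\beta}-C_{1/2})L$$
for small $\delta$, with $c_0>0$ independent of $\kappa$. A small $\kappa$ yields $J(\delta)\gtrsim\delta^{-1/(\beta-1)}$. Together with Lemma 4.3, this proves $J(\delta)\gtrsim\delta^{-\gamma}$.

*Cases* (ii) *and* (iii), *upper bounds.* Take
$$y=\kappa\delta^{-1/(\beta-1)},\qquad K=\kappa\delta^{-1/(\alpha_0-1)},\qquad\varepsilon_1=\varepsilon_2=\delta/4,$$
with $\kappa$ so large that $C_1(y^{1-\beta}+K^{1-\alpha_0})\le\delta/8$. For small $\delta$, Lemma 4.4 applies and the rule has spare rate $\delta$. Since $y^{\alpha-1}\le y^{\beta-1}\asymp1/\delta$, (4.4) and (4.11) give
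$$J_{\rm age}(\delta)\lesssim y+\delta^{-1}\big(\mathbb E[V(V\wedge y)^{2-\alpha}]+u\big).$$

If $\beta=2$, both terms in parentheses are $O(\log(1/\delta))$, which proves (ii).

If $\beta<2$, the expectation is $O(y^{2-\beta})$ and contributes $O(y)$. When $\alpha_0+\alpha_1<3$,
$$\delta^{-1}u\lesssim\delta^{-1}K^{3-\alpha_0-\alpha_1}\asymp K^{2-\alpha_1}.$$
Otherwise $\delta^{-1}u\lesssim\delta^{-1}\log(1/\delta)\lesssim y$. In both cases $J_{\rm age}(\delta)\lesssim y+K^{2-\alpha_1}\asymp\delta^{-\gamma}$. ∎

## 5 Many sessions

Rolls lets $\lambda\to\infty$ before rescaling time. His first limit is the stationary centered Gaussian process $Z$ with covariance $r(|u|)\bar H_I(|u|)$. Write $\tilde Y_t=\int_0^tZ(u)\,du$. This process describes the best possible reservation when the spare rate has order $\sqrt\lambda$. In this section constants do not depend on $\lambda$.

**Theorem 5.1.** *Fix $b>0$ and let $\delta=b\sqrt\lambda$. Then*
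$$\lim_{\lambda\to\infty}\frac{J(\delta)}{\sqrt\lambda}=\lim_{\lambda\to\infty}\frac{J_{\rm age}(\delta)}{\sqrt\lambda}=\mathbb E\sup_{t\ge0}(\tilde Y_t-bt)<\infty .$$
*The limit is attained by the age rule with $\rho=\mu$ up to age $K=\lambda^{1/(\alpha_0-1)}$, $\rho=1$ afterwards, and the rest of the spare rate placed in $\varepsilon$.*

*Proof. Lower bound.* Fix $0=t_0<\dots<t_n$ and select all sessions in (4.9). Given $\mathcal G$, the vector $(\Xi(t_k)/\sqrt\lambda)_k$ is a sum of independent centered vectors of norm $O(\lambda^{-1/2})$. Its conditional covariance matrix is a Poisson sum. The mean of this matrix is the covariance matrix of $(\tilde Y_{t_k})_k$, and its entries have variance $O(1/\lambda)$.

By Lindeberg's theorem and convergence of second moments, the $d_1$-distance between the conditional law of the vector and the law of $(\tilde Y_{t_k})_k$ tends to zero in probability. This distance depends only on $\Pi$ and is bounded in $L^2$. Its mean therefore tends to zero, uniformly over reservations.

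As in Lemma 4.2, replace the vector by a copy of $(\tilde Y_{t_k})_k$ independent of $\mathcal G$, and then replace $D$ by its mean. This gives
$$\liminf_{\lambda\to\infty} J(\delta)/\sqrt\lambda\ge \mathbb E\max_k(\tilde Y_{t_k}-bt_k).$$
Let the grid increase to a dense subset of $[0,\infty)$.

*Upper bound.* The peak rate after age $K$ costs at most $\lambda\bar H_I(K)=O(1)$, so $\varepsilon=b\sqrt\lambda-O(1)$. Let $\Xi_\lambda(t)$ be the centered work sent in $(-t,0]$ at ages at most $K$, divided by $\sqrt\lambda$. Then
$$Q/\sqrt\lambda\le\sup_{t\ge0}\big(\Xi_\lambda(t)-(b-o(1))t\big).$$
The process $\Xi_\lambda$ is continuous and has stationary increments. Since $K\to\infty$, the central limit theorem for Poisson sums of bounded terms shows that its finite-dimensional distributions converge to those of $\tilde Y$.

A session of truncated length $L=V\wedge K$ meets the window for a set of starting times of measure $t+L$. Its contribution is distributed as $Y_v$ for some $v\le L\wedge t$. Use (R), (4.5), $|Y_v|\le v$ and $(t+L)(L\wedge t)\le2tL$. For $p\ge4$,
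$$\mathbb E|\Xi_\lambda(t)|^p\lesssim\min(t^2,t^{3-\alpha})^{p/2}+\lambda^{1-p/2}\,t\,(K\wedge t)^{p-1}.$$
Now $t(K\wedge t)^{p-1}\le K^2t^{p-2}$. Fix $p\ge\max\{4/(\alpha-1),\,2+4/(\alpha_0-1)\}$. Then
$$\mathbb E|\Xi_\lambda(t)|^p\lesssim t^{p-2}\qquad(t>0,\ \lambda\ge1).$$

Kolmogorov's criterion gives weak convergence $\Xi_\lambda\Rightarrow\tilde Y$ on compact intervals, together with $\mathbb E\sup_{s\le t}|\Xi_\lambda(s)|^p\lesssim t^{p-2}$. Expected suprema over bounded intervals therefore converge. For the remaining times,
$$\mathbb E\sup_{t\ge2^j}\big(\Xi_\lambda(t)-bt/2\big)^+\le\sum_{i\ge j}\frac{\mathbb E\sup_{s\le2^{i+1}}|\Xi_\lambda(s)|^p}{(b2^{i-1})^{p-1}}\lesssim2^{-j}.$$
Thus
$$\limsup_{\lambda\to\infty} \mathbb EQ/\sqrt\lambda\le \mathbb E\sup_{t\le2^j}(\tilde Y_t-bt)+C2^{-j}<\infty .$$
Together with the lower bound, this shows that $\mathbb E\sup_{t\ge0}(\tilde Y_t-bt)$ is finite. Letting $j\to\infty$ completes the proof. ∎

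## 6 Conclusions

For Poisson sessions with on–off activity and power tails of indices in $(1,2)$, start and end signals suffice to make the backlog exponentially tailed at any positive mean spare rate. The optimal exponent is the root of (4.1). The line that separates Brownian from fractional Brownian limits under random centering also decides whether a mean backlog of order $1/\delta$ is attainable. The rules used for these two criteria are different, but both need only session ages. Knowledge of future sessions leaves the exponent unchanged and improves the mean backlog by at most a bounded factor as $\delta\to0$.

Parts (ii) and (iii) of Theorem 4.3 give orders rather than constants, and we do not know whether knowledge of the future changes those constants. Other open questions are the transition between Theorems 4.3 and 5.1, and the effect of a limit on the instantaneous reserved rate.

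## References

Borst, S. and Zwart, B. (2005). Fluid queues with heavy-tailed $M/G/\infty$ input. *Math. Oper. Res.* **30**, 852–879.

Comets, F. (1989). Large deviation estimates for a conditional probability distribution. Applications to random interaction Gibbs measures. *Probab. Theory Related Fields* **80**, 407–432.

Dombry, C. and Kaj, I. (2011). The on–off network traffic model under intermediate scaling. *Queueing Syst.* **69**, 29–44.

Duffield, N. G. and Whitt, W. (2000). Network design and control using on/off and multilevel source traffic models with heavy-tailed distributions. In *Self-Similar Network Traffic and Performance Evaluation* (K. Park and W. Willinger, eds.). Wiley.

Glynn, P. W. and Whitt, W. (1994). Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. *J. Appl. Probab.* **31A**, 131–156.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38**, 1672–1689.

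Grossglauser, M., Keshav, S. and Tse, D. (1997). RCBR: A simple and efficient service for multiple time-scale traffic. *IEEE/ACM Trans. Netw.* **5**, 741–755.

Kelly, F. P. (1996). Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*, 141–168. Oxford Univ. Press.

Kingman, J. F. C. (1962). Some inequalities for the queue $GI/G/1$. *Biometrika* **49**, 315–324.

Leipus, R., Pilipauskaitė, V. and Surgailis, D. (2023). Aggregation of network traffic and anisotropic scaling of random fields. *Theory Probab. Math. Statist.* **108**, 77–126.

Mikosch, T., Resnick, S., Rootzén, H. and Stegeman, A. (2002). Is network traffic approximated by stable Lévy motion or fractional Brownian motion? *Ann. Appl. Probab.* **12**, 23–68.

Rolls, D. A. (2010). Reduced long-range dependence combining Poisson bursts with on–off sources. *Braz. J. Probab. Stat.* **24**, 479–501. arXiv:1106.0617.

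Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303.

Shaikh, A., Rexford, J. and Shin, K. G. (1999). Load-sensitive routing of long-lived IP flows. In *Proc. ACM SIGCOMM '99*, 215–226.

Taqqu, M. S., Willinger, W. and Sherman, R. (1997). Proof of a fundamental result in self-similar traffic modeling. *Comput. Commun. Rev.* **27**, 5–23.

Tyurin, I. (2009). New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726.

Zwart, B., Borst, S. and Mandjes, M. (2004). Exact asymptotics for fluid queues fed by multiple heavy-tailed on–off flows. *Ann. Appl. Probab.* **14**, 903–957.
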